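\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Deconvolution of Arbitrary Tensor-Train Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convolution-deconvolution estimator damps the high-order coefficients of an empirical distribution, compresses them to a tensor train, and undoes the damping. The last step has an exponentially large condition number. We prove that for tensor trains of rank $r$ this instability is confined to a small set of variables. Once a suitable $\eps$ fraction of them is integrated out, deconvolution is H\"older stable in $L_1$, with an exponent of the optimal order $\eps/r$. Nothing is assumed about singular values, mixing, or closeness to a mean field. For fixed $r$ and $\eps$, every rank-$r$ density can be estimated in polynomial time, in total variation on all but $\eps d$ of its $d$ variables. The same holds in trace distance for matrix product density operators measured one qubit at a time. Statistical query lower bounds show that the exceptional variables can be neither avoided nor located.
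\end{abstract}

\section{Introduction}
High-dimensional density estimation asks for an approximation of an unknown density $p^*$ of $d$ variables from independent samples $x^{(1)},\dots,x^{(N)}$, that is, from the empirical distribution
\[
\hat p=\frac1N\sum_{i=1}^N\delta_{x^{(i)}}.
\]
Tensor trains (TT) are an attractive model for $p^*$. They have $O(d)$ parameters at fixed rank, and they contain mixtures of product densities, Markov chains, hidden Markov models (HMMs) and Born machines.

\citet{peng} proposed to estimate such a density by
\begin{equation}\label{eq:est}
\tilde p=T_\alpha^{-1}\big(\texttt{TT-compress}(T_\alpha\hat p)\big).
\end{equation}
The convolution $T_\alpha$ expands a function in a product basis and multiplies each coefficient involving $k$ variables by $\alpha^k$. For $\alpha$ of order $d^{-1/2}$, the variance of $T_\alpha\hat p$ does not grow with $d$. However, the deconvolution $T_\alpha^{-1}$ can amplify an error by $\alpha^{-d}$. In their experiments \eqref{eq:est} is stable, even on densities far from any product. Their theory treats a hard-thresholded variant for additive densities, which have rank two, and leaves the analysis of \eqref{eq:est} open. This paper determines what survives deconvolution when low rank is the only assumption.

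\subsection{Our Contributions}
Write $f_{-D}$ for the function $f$ with the variables in $D$ integrated out. Our main result, Theorem~\ref{thm:main}, says that for every $f$ of TT rank $r$ and every integer $K\geqslant1$ there is a set $D$ of at most $rd/K$ variables with
\begin{equation}\label{eq:intro}
\|f_{-D}\|_1\leqslant\frac{2dr^4}{\alpha}\,\|f\|_1^{1-1/K}\,\|T_\alpha f\|_F^{1/K}.
\end{equation}
In particular, two rank-$r$ densities with the same $K$-variable marginals have exactly the same joint law outside $2rd/K$ variables. We use \eqref{eq:intro} and its proof to establish the following.
\begin{enumerate}
\item The estimator \eqref{eq:est}, with a thresholded TT-SVD as the compression, has $L_1$ error $\delta$ outside $\eps d$ variables for every rank-$r$ density. For fixed $r$ and $\eps$, its sample size and running time are polynomial in $d$ and $1/\delta$ (Theorem~\ref{thm:svd}).
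\item If the compression preserves positivity, then $(d/\delta)^{O(r/\eps)}$ samples suffice. For HMMs, Born machines and matrix product states, such a compression takes polynomial time and returns a model that can be sampled (Theorem~\ref{thm:pos}).
\item The order $r/\eps$ is optimal for the size of the marginals, for the stability of deconvolution, and for the exponent of any statistical query algorithm. No such algorithm of polynomial complexity can also report the set $D$ (Theorem~\ref{thm:lower}).
\end{enumerate}
The proofs use only a few properties of the $L_1$ norm, and these also hold for the trace norm. The upper bounds therefore apply to quantum states, with nonadaptive single-qubit measurements in place of samples.

\subsection{Main idea}
Fix a cut between variables $j$ and $j+1$. The right-hand factors of $f$ at this cut span a space of dimension at most $r$. This space carries two norms, $\|v\|_1$ and $\|T_\alpha v\|_F$. Comparing them gives at most $r$ numbers, which we call \emph{visibilities}. They record how much of each direction survives convolution.

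At the left end of the train the only direction is $f$ itself, and its visibility is tiny when $T_\alpha f$ is tiny. At the right end the only direction is the scalar $1$, with visibility $1$. The train must connect the two. However, a single variable cannot raise the visibility by much more than $1/\alpha$, except through a small entry of its core.

Now split the range between the two end values into $K$ windows of equal logarithmic length. Each cut occupies at most $r$ windows, so some window is occupied at no more than $rd/K$ cuts. We integrate out the variables at those cuts. Integrating out a variable costs no factor $1/\alpha$, however many are removed in a row. Every remaining connection must then jump the whole window with a single variable, and so it is small. A choice of gauge in which all partial products of cores are bounded keeps these small terms from compounding.

\subsection{Related work}
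\textbf{Tensor trains for density estimation.} Besides \citet{peng}, sketching estimators for trains and trees were developed by \citet{hur} and \citet{tang}. Their error bounds depend on singular values of sketched unfoldings. For a general rank-two density these can be exponentially small.

\textbf{Hidden Markov models.} Spectral methods learn HMMs under nonsingularity conditions \citep{mossel,hsu}. Without such conditions, learning the whole distribution is as hard as learning parity with noise \citep{kearns94,mossel}. Known ways around this barrier use conditional queries \citep{liu}, or ask only for small average prediction error \citep{sharan}. We keep independent samples and total variation, and give up a small fraction of the variables. For the subclass of mixtures of $r$ binary product distributions, \citet{chen} proved that moments of order $2r$ determine the entire law stably.

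\textbf{Tomography of matrix product states.} Reconstruction from few-body measurements is known under injectivity or invertibility conditions \citep{cramer,baumgratz,fanizza}. \citet{cramer} also treat all pure matrix product states, using entangling operations. \citet{rouze} learn states in a Wasserstein distance when a transportation inequality holds. Our measurements are the random Pauli measurements of \citet{huang}.

\textbf{Related techniques.} The closest algebraic notion is rank concentration for read-once branching programs. There, low-order coefficients determine a tensor train after a shift of the variables, or when its factors are invertible \citep{ass,fss,agks}. Following the order of a coefficient along the train also appears in \citet{fk}. Visibilities are analogous to the observability spectra of model reduction \citep{moore}, and the choice of a rarely occupied window is a shifting argument in the style of \citet{baker}. The dynamic program in Section~\ref{sec:dp} adapts those of \citet{aharonov} and \citet{schuch}. One of our lower bounds hides a moment-matching example along a secret direction, as in \citet{dks}.

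\subsection{Organization}
Section~\ref{sec:approach} sets up the estimator and shows by an example why some variables must be excluded. Sections~\ref{sec:svd} and~\ref{sec:dp} describe the two compression algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the appendices.

\subsection{Tensor notations}\label{sec:notation}
Let $[d]=\{1,\dots,d\}$ and $(i,j]=\{i+1,\dots,j\}$. Variable $j$ has a mean-field density $\mu_j$ and basis functions $\phi^j_1\equiv1,\phi^j_2,\dots,\phi^j_n$, with $n\geqslant2$, that are orthonormal with respect to $\mu_j$. Let $\Lambda$ be a bound on $\sum_{l\geqslant2}\phi^j_l(x)^2$ for all $j$ and $x$. For $S\subseteq[d]$, let $\X_S$ be the span of the functions $\prod_{j\in S}\mu_j\phi^j_{l_j}$, with the $L_1$ norm, and let $\X_\emptyset=\R$. On an alphabet of $n$ letters with uniform $\mu_j$, the space $\X_S$ contains every function and $\Lambda=n-1$.

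We use three operations on $f\in\X_S$.
\begin{enumerate}
\item \textbf{Convolution.} For $\alpha\in(0,1]$, the tensor $T_\alpha f$ has entries
\[
(T_\alpha f)(l)=\alpha^{\|l-\boldsymbol1\|_0}\int f(x)\prod_{j\in S}\phi^j_{l_j}(x_j)\,\mathrm dx .
\]
We call $\|l-\boldsymbol1\|_0$ the \emph{order} of the entry. The map $T_\alpha$ is invertible on $\X_S$, and $T_\alpha(f\otimes g)=T_\alpha f\otimes T_\alpha g$. It is the map $\mathrm{diag}(\tilde w_\alpha)\Phi^T$ of \citet{peng}.
\item \textbf{Marginalization.} The function $f_{-D}\in\X_{S\setminus D}$ is the integral of $f$ over the variables in $S\cap D$. The tensor $T_\alpha f_{-D}$ is the slice of $T_\alpha f$ with $l_j=1$ for $j\in S\cap D$.
\item \textbf{Unfolding.} For a tensor $c$ with $d$ indices, $c^{(j)}$ is the matrix whose rows are indexed by the first $j$ of them. The \emph{TT rank} of $f\in\X_{[d]}$ is the largest rank of an unfolding of $T_\alpha f$. It does not depend on $\alpha$.
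\end{enumerate}

In the \emph{qubit setting}, $\X_S$ is the real space of Hermitian operators on the qubits in $S$, and $\|\cdot\|_1$ is the trace norm. The basis functions are the Pauli matrices $I,X,Y,Z$, integrals are traces, and a density is a density operator. Here $n=4$ and we put $\Lambda=9$. All upper bounds below hold in both settings.

\section{Main approach}\label{sec:approach}
We keep the three steps of \citet{peng}.
\begin{enumerate}
\item \textbf{Convolution.} Form $\hat c=T_\alpha\hat p$, an unbiased estimate of $c^*=T_\alpha p^*$.
\item \textbf{Tensor compression.} Replace $\hat c$ by a tensor train $\tilde c$, using an algorithm from Table~\ref{tab}.
\item \textbf{Deconvolution.} Return $\tilde p=T_\alpha^{-1}\tilde c$. This rescales each core and preserves the ranks.
\end{enumerate}
\begin{table}[H]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Ground truth & Output & Sample size $N$ & Time\\\hline
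TT-SVD-$\theta$ (\S\ref{sec:svd}) & any rank-$r$ density & signed TT & \rule{0pt}{3ex}$(dr\Lambda/\delta)^{2^{O(r/\eps)}}$ & $O(dN^2nr)$\\\hline
TT-DP (\S\ref{sec:dp}) & sequential model & sequential model & \rule{0pt}{3ex}$(dr\Lambda/\delta)^{O(r/\eps)}$ & $N^{O(nr^2)}$\\\hline
\end{tabular}
\caption{Cost of reaching $L_1$ error $\delta$ outside $\eps d$ variables with constant probability. Time counts arithmetic operations.}\label{tab}
\end{table}

\subsection{Convolution step}
Unless stated otherwise, we take
\begin{equation}\label{eq:alpha}
\alpha=(\Lambda d)^{-1/2}
\end{equation}
and write $T=T_\alpha$. A sample $x$ contributes the rank-one tensor $\bigotimes_j(1,\alpha\phi^j_2(x_j),\dots,\alpha\phi^j_n(x_j))$, and $\hat c$ is the average of these tensors.

In the qubit setting, each qubit of each copy is measured in an independent uniformly random Pauli basis. Outcome $o\in\{\pm1\}$ in basis $B$ gives the factor $(1,3\alpha o\,e_B)$, where $e_B$ is a standard basis vector of $\R^3$. The tensor product of these factors has expectation $Tp^*$, and $\hat c$ is again the average.

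\begin{lemma}\label{lem:basic}
Let $S$ and $S'$ be disjoint, and let $f\in\X_S$, $g\in\X_{S'}$ and $h\in\X_{S\cup S'}$.
\begin{enumerate}
\item[(i)] We have $\|f\otimes g\|_1=\|f\|_1\|g\|_1$. If $\psi$ is a linear functional of norm at most one on $\X_{S'}$, then $\|(\id\otimes\psi)h\|_1\leqslant\|h\|_1$. In particular, marginalization does not increase the norm.
\item[(ii)] If $|S\setminus D|=1$, then $\|f_{-D}\|_1\leqslant\alpha^{-1}\|T_\alpha f\|_F$ for every $\alpha\in(0,1]$.
\item[(iii)] Under \eqref{eq:alpha}, $\|Tf\|_F\leqslant2\|f\|_1$. With probability at least $1-\beta$,
\begin{equation}\label{eq:xi}
\|\hat c-c^*\|_F\leqslant\frac{2+\sqrt{8\log(1/\beta)}}{\sqrt N}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The norm is multiplicative on tensor products in both settings. By Hahn--Banach, $\psi$ is integration against a function bounded by one, or the trace against an operator of norm at most one. This gives (i).

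By Cauchy--Schwarz and Parseval, $\|f_{-D}\|_1\leqslant\|T_1f_{-D}\|_F$. Only one variable remains, so this is at most $\alpha^{-1}\|T_\alpha f_{-D}\|_F$. Since $T_\alpha f_{-D}$ is a slice of $T_\alpha f$, we get (ii).

The tensor contributed by one sample has norm at most $(1+\alpha^2\Lambda)^{d/2}\leqslant2$. The tensor $Tf$ is an integral of such tensors against a signed measure of total mass at most $\|f\|_1$. That measure is $f$ itself, or its image under the measurement. This proves the first claim of (iii). It also gives $\E\|\hat c-c^*\|_F\leqslant2/\sqrt N$. Changing one sample moves $\hat c$ by at most $4/N$, so McDiarmid's inequality gives \eqref{eq:xi}.
\end{proof}

\subsection{Motivation: parity example}
On $\{\pm1\}^d$, consider the rank-two densities $p_\pm(x)=2^{-d}(1\pm\prod_{j\in S}x_j)$ for a nonempty set $S$. They satisfy
\[
\|p_+-p_-\|_1=2,\qquad\|T(p_+-p_-)\|_F=2\alpha^{|S|}.
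\]
When $S$ is large, no compression can tell them apart at polynomial accuracy. Yet they become equal as soon as one variable of $S$ is integrated out.

The example can be made more resistant. Take $m$ uniform signs with a prescribed product, and repeat each sign $d/m$ times in a row. The rank stays bounded, and marginals on fewer than $m$ variables do not reveal the product. Removing a small random set of variables now achieves nothing, but removing one whole block of $d/m$ variables erases the difference. Thus a difference hidden at order $m$ is erased by removing a $1/m$ fraction of the variables. Inequality \eqref{eq:intro} says that, up to a factor $r$, every tensor train behaves in this way.

\section{TT-SVD with a singular value threshold (TT-SVD-\texorpdfstring{$\theta$}{theta})}\label{sec:svd}
The first compression is the TT-SVD of \citet{oseledets}, with the ranks selected by a threshold.

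\begin{algorithm}[H]
\caption{TT-SVD-$\theta$}\label{alg:svd}
\begin{algorithmic}[1]
\INPUT Tensor $\hat c$ and threshold $\theta>0$.
\State Set $U_0=1$.
\For{$j=1,\dots,d-1$}
\State Form $B_j=(U_{j-1}\otimes I_n)^T\hat c^{(j)}$.
\State Let $\hat G_j$ hold the left singular vectors of $B_j$ with singular value above $\theta$.
\State Set $U_j=(U_{j-1}\otimes I_n)\hat G_j$.
\EndFor
\OUTPUT The tensor train $\tilde c$ with $\tilde c^{(d-1)}=U_{d-1}U_{d-1}^T\hat c^{(d-1)}$.
\end{algorithmic}
\end{algorithm}

The large matrices are never formed. The implementation of \citet[Section~3.1]{peng} computes $B_jB_j^T$ from the samples, at total cost $O(dN^2nr)$ when the selected ranks are at most $r$.

We use the following facts from \citet{oseledets}. The squared error $\|\hat c-\tilde c\|_F^2$ is at most the sum of the squares of all discarded singular values. If one keeps the top $r$ vectors at each step instead, the error is at most $\sqrt{d-1}$ times that of the best rank-$r$ tensor train. In both cases $\tilde c$ is an orthogonal projection of $\hat c$.

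\section{Positive compression by dynamic programming (TT-DP)}\label{sec:dp}
The deconvolved output of Algorithm~\ref{alg:svd} may take negative values. The second compression searches among models that are densities by construction.

\begin{definition}
A \emph{sequential model} starts a memory in a fixed state. For $j=1,\dots,d$ it applies a core $G_j$, which emits variable $j$ and updates the memory. At the end the memory is discarded. We allow three types of cores.
\begin{enumerate}
\item[(a)] Arrays $G_j(a,x,b)\geqslant0$ with $a,b\in[r]$, $x\in[n]$ and $\sum_{x,b}G_j(a,x,b)=1$.
\item[(b)] Quantum instruments with $n$ outcomes on a memory of dimension $\chi$, with $r=\chi^2$.
\item[(c)] Quantum channels from a memory of dimension $\chi$ to one qubit and the memory, with $r=\chi^2$.
\end{enumerate}
\end{definition}

Type (a) gives all position-dependent HMMs with $r$ states. Types (b) and (c) contain all Born machines and all qubit matrix product states of bond dimension $\chi$ \citep{schon}. In each case the TT rank is at most $r$.

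Rounding the transition probabilities, or the Stinespring isometries, gives an $h$-net $\mathcal G_h$ of cores of size $(nr/h)^{O(nr^2)}$. Distances here are in the induced $\ell_1$ norm or the diamond norm. Replacing every core by a nearby member of $\mathcal G_h$ therefore changes the density by at most $dh$ in $\|\cdot\|_1$.

Fix an orthonormal basis of the $r$-dimensional real space that contains the memory states: the standard basis in type (a), and a Hermitian basis otherwise. A model $q$ then gives a factorization $(Tq)^{(j)}=L_jR_j$ with inner dimension $r$. The matrix $L_j$ depends only on $G_1,\dots,G_j$, and $R_j$ depends only on the other cores.

\begin{algorithm}[H]
\caption{TT-DP}\label{alg:dp}
\begin{algorithmic}[1]
\INPUT Tensor $\hat c$, rank $r$, type of core, and noise level $\xi\leqslant1$.
\State Compute the rank-$r$ TT-SVD $c'$ of $\hat c$, with orthonormal left factors $U_j$.
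\State Set $h=\xi^2/(16dr^3)$, and start a list containing the empty sequence of cores.
\For{$j=1,\dots,d-1$}
\State Extend every sequence in the list by every core in $\mathcal G_h$.
\State For each extension, update the Gram matrix $\Gamma_j=[L_j\ U_j]^T[L_j\ U_j]$.
\State Keep one sequence for each cell of side $h$ that contains such a matrix.
\EndFor
\State Extend by every last core in $\mathcal G_h$, and choose the model $q$ minimizing $\|Tq-c'\|_F$.
\OUTPUT $\tilde c=Tq$, whose deconvolution is $\tilde p=q$.
\end{algorithmic}
\end{algorithm}

The matrix $\Gamma_j$ is obtained by contracting $\Gamma_{j-1}$ with the $j$-th cores, so only small matrices are stored.

\section{Theoretical results}\label{sec:theory}
We begin with the stability of deconvolution. The statement is deterministic, and $f$ may have any sign.

\begin{theorem}\label{thm:main}
Let $f\in\X_{[d]}$ have TT rank at most $r$. Let $\alpha\in(0,1]$ be arbitrary and let $K\geqslant1$ be an integer. There are sets $D_1,\dots,D_K\subseteq[d]$, with each variable in at most $r$ of them, such that
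\begin{equation}\label{eq:main}
\|f_{-D_u}\|_1\leqslant\frac{2dr^4}{\alpha}\,\|f\|_1^{1-1/K}\,\|T_\alpha f\|_F^{1/K},\qquad u=1,\dots,K.
\end{equation}
In particular, one of the sets has at most $rd/K$ elements.
\end{theorem}

Letting $\alpha$ decrease gives a version for hard thresholding.

\begin{corollary}\label{cor:hard}
Let $f$ have TT rank at most $r$ and $\|f\|_1\leqslant1$.
\begin{enumerate}
\item[(i)] If all marginals of $f$ on at most $K$ variables vanish, then $f_{-D}=0$ for some $D$ with $|D|\leqslant rd/K$.
\item[(ii)] Let $\xi$ be the Frobenius norm of the entries of $Tf$ of order at most $2K$. Then some $D$ with $|D|\leqslant rd/K$ satisfies $\|f_{-D}\|_1\leqslant6dr^4\alpha^{-1}\xi^{1/(2K)}$.
\end{enumerate}
\end{corollary}

For estimation we make a single assumption.

\begin{assumption}\label{ass}
The ground truth $p^*\in\X_{[d]}$ is a density of TT rank at most $r$.
\end{assumption}

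The cores of $p^*$ may be signed and may vary with the position. Theorem~\ref{thm:main} does not apply directly to the error of Algorithm~\ref{alg:svd}, because we have no bound on $\|\tilde p\|_1$. The next theorem needs a further induction along the train.

\begin{theorem}\label{thm:svd}
Suppose Assumption~\ref{ass} holds. For $\delta\in(0,1)$ and $K\geqslant1$, define
\[
\zeta_1=\frac{\delta\alpha^2}{256\,d^2r^9},\qquad\zeta_{u+1}=\zeta_u^3 .
\]
Let $\tilde p_u$ be the estimator \eqref{eq:est} that uses Algorithm~\ref{alg:svd} with $\theta=2\zeta_{u+1}$. There are sets $D_1,\dots,D_K$, independent of the sample and with each variable in at most $2r$ of them, such that $\|\hat c-c^*\|_F\leqslant\zeta_{K+1}$ implies
\[
\|(\tilde p_u-p^*)_{-D_u}\|_1\leqslant\delta,\qquad u=1,\dots,K.
\]
On this event all selected ranks are at most $r$.
\end{theorem}

With $K=\lceil20r/\eps\rceil$, a uniformly random $u$ has $|D_u|\leqslant\eps d$ with probability at least $0.9$. Together with \eqref{eq:xi}, this gives the first row of Table~\ref{tab}. Positivity improves the exponent.

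\begin{theorem}\label{thm:pos}
Suppose Assumption~\ref{ass} holds and $\|\hat c-c^*\|_F\leqslant\xi\leqslant1$. Let $\tilde p$ be either
\begin{enumerate}
\item[(a)] any density of TT rank at most $r$ with $\|T\tilde p-\hat c\|_F\leqslant\xi$, or
\item[(b)] the output of Algorithm~\ref{alg:dp}, when $p^*$ is a sequential model of the given type.
\end{enumerate}
For every $K\geqslant1$ there are sets $D_1,\dots,D_K$, with each variable in at most $2r$ of them, such that
\[
\|(\tilde p-p^*)_{-D_u}\|_1\leqslant\frac{64\,dr^4}{\alpha}\big(6\sqrt d\,\xi\big)^{1/K},\qquad u=1,\dots,K.
\]
Algorithm~\ref{alg:dp} runs in time $O(dN^2nr)+(dnr/\xi)^{O(nr^2)}$.
\end{theorem}

Taking $K=\lceil2r/\eps\rceil$ gives the second row of Table~\ref{tab}. The guarantee can be used without knowing $D$. In the classical setting, samples from $\tilde p$ and $p^*$ can be coupled so that, with probability $1-\delta/2$, they agree at every variable outside $D$. Hence any statistic that changes by at most $1/d$ per variable has its mean estimated within $\eps+\delta/2$. The guarantee is much stronger than this consequence. For example, it detects a bias of order $d^{-1/2}$ in each of $d$ independent signs.

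Finally we show that these results are sharp. A \emph{statistical query} (SQ) algorithm of complexity $Q$ asks for the expectations of at most $Q$ adaptively chosen functions with values in $[-1,1]$, and receives each within $1/Q$ \citep{kearns98}. It must succeed with probability $2/3$ for all valid answers. By Corollary~\ref{cor:hard}(ii), complexity $(dr\Lambda/\delta)^{O(r/\eps)}$ suffices for error $\delta$ outside $\eps d$ variables. One queries the entries of $Tp^*$ of order $O(r/\eps)$ and returns any rank-$r$ density consistent with the answers.

\begin{theorem}\label{thm:lower}
Consider $\{\pm1\}^d$ with the uniform mean field, so that $\alpha=d^{-1/2}$. In (a) and (b), fix $m,t\geqslant1$ and let $d$ be a large multiple of $m$. Constants may depend on $m$ and $t$.
\begin{enumerate}
\item[(a)] There are HMMs $p_+,p_-$ with $2t+2$ states that have the same marginals on fewer than $mt$ variables and satisfy
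\[
\|T(p_+-p_-)\|_F=O(d^{-mt/2}),\qquad\min_{|D|\leqslant d/(2m)}\|(p_+-p_-)_{-D}\|_1\geqslant1 .
\]
\item[(b)] There is a constant $\delta_0>0$ with the following property. An SQ algorithm that achieves $\min_{|D|\leqslant d/(20m)}\|(\tilde p-p^*)_{-D}\|_1\leqslant\delta_0$ for every density of TT rank at most $t+2$ has complexity $\Omega(d^{mt/3})$.
\item[(c)] No SQ algorithm of complexity polynomial in $d$ returns, for every two-state HMM $p^*$, a pair $(\tilde p,D)$ with $|D|\leqslant d/2$ and $\|(\tilde p-p^*)_{-D}\|_1\leqslant1/5$.
\end{enumerate}
\end{theorem}

In (a) and (b), $mt$ is of order $r/\eps$. By (a), marginals of that order are necessary. Also by (a), any inequality of the form \eqref{eq:main} with $|D|\leqslant\eps d$ and a fixed power of $d$ in front has H\"older exponent $O(\eps/r)$. By (b), for $r\geqslant3$, small $\eps$ and a small constant $\delta$, the SQ complexity of the problem is $d^{\Theta(r/\eps)}$. Part (c) explains why the sets $D_u$ appear only in the analysis, and it rules out $D=\emptyset$ as a special case.

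\section{Conclusion}\label{sec:conclusion}
Convolution can erase a large difference between two tensor trains, but such a difference always disappears when a few variables are integrated out. This gives a polynomial guarantee for the convolution-deconvolution estimator on every density of bounded TT rank, classical or quantum, and it determines the SQ exponent up to a constant factor. The bounds are worst-case, and their exponents are too large to guide the choice of $N$ in practice. Two questions remain open: whether a purely spectral method attains the exponent $O(r/\eps)$, and whether a nonnegative estimate with our guarantee can be computed in polynomial time when the cores of $p^*$ are arbitrary signed arrays.

\appendix

\section{Definitions and notations for the proofs}\label{app:def}
Let $f\in\X_{[d]}$ have TT rank at most $r$ and $\|f\|_1=1$. Here $\alpha\in(0,1]$ is arbitrary. For a cut $j\in\{0,\dots,d\}$, the \emph{right space} of $f$ is
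\[
V_j=\{(\psi\otimes\id)f:\ \psi\text{ a linear functional on }\X_{(0,j]}\}\subseteq\X_{(j,d]}.
\]
Its dimension is the rank of the $j$-th unfolding, so it is at most $r$. We have $V_0=\R f$, $V_d=\R$, and $V_i\subseteq\X_{(i,j]}\otimes V_j$ for $i\leqslant j$.

By the theorem of \citet{john}, $V_j$ has a Euclidean norm $|\cdot|$ with
\begin{equation}\label{eq:john}
|v|\leqslant\|v\|_1\leqslant\sqrt r\,|v|.
\end{equation}
For $j=0$ and $j=d$ we take $|v|=\|v\|_1$. The singular value decomposition of $T_\alpha$ on $(V_j,|\cdot|)$ gives an orthonormal basis $(v_{j,a})_a$ whose images $T_\alpha v_{j,a}$ are mutually orthogonal. We choose $v_{0,1}=f$ and $v_{d,1}=1$.

\begin{definition}
The \emph{visibilities} at cut $j$ are $s_{j,a}=\|T_\alpha v_{j,a}\|_F>0$. In particular, $s_{0,1}=\|T_\alpha f\|_F$ and $s_{d,1}=1$.
\end{definition}

For $i\leqslant j$, define a matrix $F^{i,j}$ with entries in $\X_{(i,j]}$ by
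\begin{equation}\label{eq:F}
v_{i,a}=\sum_bF^{i,j}_{ab}\otimes v_{j,b}.
\end{equation}
We multiply such matrices by taking tensor products of entries. Then $F^{i,k}=F^{i,j}F^{j,k}$, $F^{j,j}=I$ and $F^{0,d}=f$. The norm
\[
\|A\|_*=\max_a\sum_b\|A_{ab}\|_1
\]
is submultiplicative by Lemma~\ref{lem:basic}(i). For a matrix of scalars it is the largest absolute row sum.

\begin{definition}\label{def:clear}
Let $0<\tau_-<\tau_+$. A set $D\subseteq[d-1]$ \emph{clears} the open window $(\tau_-,\tau_+)$ if no cut $j\in\{0,\dots,d\}\setminus D$ has a visibility in that window. At such a cut, an index $a$ is \emph{strong} if $s_{j,a}\geqslant\tau_+$ and \emph{weak} if $s_{j,a}\leqslant\tau_-$. We write $\Pi_j$ for the diagonal projection onto the strong indices.
\end{definition}

When $D$ is fixed, $\overline A$ denotes the matrix $A$ with the variables in $D$ integrated out of every entry. This operation respects products. The set $D$ indexes both cuts and variables, with cut $j$ lying just after variable $j$. Thus, if $i<j$ are consecutive cuts outside $D$, then $j$ is the only variable of $(i,j]$ outside $D$.

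\section{Proof of the main theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We may assume $\|f\|_1=1$. Put $\lambda=\|T_\alpha f\|_F^{1/K}$. If $\lambda\geqslant1$, the claim holds with every $D_u$ empty. Otherwise define
\[
D_u=\{j\in[d-1]:\ s_{j,a}\in(\lambda^u,\lambda^{u-1})\text{ for some }a\}.
\]
The windows are disjoint and each cut has at most $r$ visibilities. Hence each $j$ lies in at most $r$ of the sets.

We have $s_{0,1}=\lambda^K\leqslant\lambda^u$ and $s_{d,1}=1\geqslant\lambda^{u-1}$. So $D_u$ clears the $u$-th window, with $\Pi_0=0$ and $\Pi_d=1$. Lemma~\ref{lem:leak} gives
\[
\|f_{-D_u}\|_1=\|(I-\Pi_0)\overline F^{0,d}\Pi_d\|_*\leqslant\frac{2dr^4}{\alpha}\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hard}}
\begin{proof}
In (i), all entries of order at most $K$ vanish. Thus $\|T_\gamma f\|_F=O(\gamma^{K+1})$ as $\gamma\to0$, and the right side of \eqref{eq:main} with parameter $\gamma$ tends to zero. There are finitely many sets $D$, so one with $|D|\leqslant rd/K$ has $f_{-D}=0$.

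In (ii), the case $\xi=0$ follows from (i), and the case $\xi\geqslant1$ is trivial. Otherwise put $b=\xi^{1/(2K)}$. Splitting the entries by order and using Lemma~\ref{lem:basic}(iii), we get
\[
\|T_{b\alpha}f\|_F\leqslant\xi+b^{2K}\|Tf\|_F\leqslant3\xi .
\]
Theorem~\ref{thm:main} with parameter $b\alpha$ gives the bound $2dr^4(b\alpha)^{-1}(3\xi)^{1/K}\leqslant6dr^4\alpha^{-1}b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:svd}}
\begin{proof}
Apply Appendix~\ref{app:def} to $f=p^*$. Let $D_u$ consist of the cuts $j\in[d-1]$ at which a visibility, or a singular value of $c^{*(j)}$, lies in $(\zeta_{u+1},\zeta_u)$. Each $j$ lies in at most $2r$ of these sets.

Fix $u$, and write $\zeta=\zeta_u$, $D=D_u$ and $\tilde p=\tilde p_u$. The entry of order zero of $c^*$ is $1$, so $1\leqslant s_{0,1}=\|c^*\|_F\leqslant2$. Hence $D$ clears $(\zeta^3,\zeta)$. By hypothesis, $\|\hat c-c^*\|_F\leqslant\zeta^3$.

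\medskip\noindent{\bf Step 1.} We bound the compression error and the spectrum of $\tilde c$. The matrix $U_{j-1}\otimes I_n$ has orthonormal columns, so
\begin{equation}\label{eq:weyl}
\sigma_k(B_j)\leqslant\sigma_k(\hat c^{(j)})\leqslant\sigma_k(c^{*(j)})+\zeta^3 .
\end{equation}
Since $\theta=2\zeta^3$, at most $r$ vectors are kept at each step. The discarded values among the first $r$ are each at most $\theta$. By Eckart--Young, the squares of the others sum to at most $\zeta^6$. Therefore
\[
\|\tilde c-c^*\|_F\leqslant\sqrt{d(4r+1)}\,\zeta^3+\zeta^3\leqslant\eta:=4\sqrt{dr}\,\zeta^3\leqslant\zeta/2 .
\]
In particular, $1/2\leqslant\|\tilde c\|_F\leqslant3$.

Let $j\in[d-1]\setminus D$, and let $k$ be the number of singular values of $c^{*(j)}$ that are at least $\zeta$. The others are at most $\zeta^3$. By \eqref{eq:weyl}, at most $k$ vectors are kept at step $j$, so $\tilde c^{(j)}$ has rank at most $k$. By Weyl's inequality, $\sigma_k(\tilde c^{(j)})\geqslant\zeta-\eta$. Thus every nonzero singular value of $\tilde c^{(j)}$ is at least $\zeta/2$. This also holds for $j=0$.

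\medskip\noindent{\bf Step 2.} We match the right spaces of $\tilde p$ with those of $p^*$. Let $j<d$ be a cut outside $D$. Let $\sigma_a$ and $y_a$ be the nonzero singular values and the left singular vectors of $\tilde c^{(j)}$, with $y_1=1$ when $j=0$. The functional $\psi_a(g)=\langle y_a,Tg\rangle$ on $\X_{(0,j]}$ has norm at most $2$ by Lemma~\ref{lem:basic}(iii). Define
\[
\tilde v_{j,a}=\sigma_a^{-1}(\psi_a\otimes\id)\tilde p,\qquad w_{j,a}=\sigma_a^{-1}(\psi_a\otimes\id)p^*\in V_j .
\]
For $j=d$, put $\tilde v_{d,1}=w_{d,1}=1$. The tensors $T\tilde v_{j,a}$ are the right singular vectors of $\tilde c^{(j)}$. So they are orthonormal, and the $\tilde v_{j,a}$ form a basis of the right space of $\tilde p$. Moreover,
\begin{equation}\label{eq:w}
\|w_{j,a}\|_1\leqslant4/\zeta,\qquad\|T(w_{j,a}-\tilde v_{j,a})\|_F\leqslant\rho:=2\eta/\zeta=8\sqrt{dr}\,\zeta^2 .
\end{equation}
Define the scalar matrix $J_j$ by $w_{j,a}=\sum_b(J_j)_{ab}v_{j,b}$. By \eqref{eq:john}, its rows have Euclidean norm at most $4/\zeta$, so $\|J_j\|_*\leqslant4\sqrt r/\zeta$. At the ends, $J_0=1/\|\tilde c\|_F$ and $J_d=1$.

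We claim that
\begin{equation}\label{eq:inverse}
J_j\Pi_j\text{ has a right inverse whose norm }\|\cdot\|_*\text{ is at most }4r .
\end{equation}
Let $Y$ and $\tilde Y$ be the matrices with rows $Tv_{j,b}$ and $T\tilde v_{j,a}$. The weak part of $Tw_{j,a}$ has norm at most $\zeta^3\cdot4/\zeta$. Hence each row of $J_j\Pi_jY-\tilde Y$ has norm at most $\rho+4\zeta^2$. It follows that
\[
J_j\Pi_jY\tilde Y^T=I+Z,\qquad\|Z\|_*\leqslant\sqrt r\,(\rho+4\zeta^2)\leqslant1/2 .
\]
Each row of $Y$ has norm at most $2\|v_{j,b}\|_1\leqslant2\sqrt r$, so $\|Y\tilde Y^T\|_*\leqslant2r$. The matrix $Y\tilde Y^T(I+Z)^{-1}$ proves \eqref{eq:inverse}.

\medskip\noindent{\bf Step 3.} We bound the defect of one step. As in \eqref{eq:F}, write $\tilde v_{i,a}=\sum_bH^{i,j}_{ab}\otimes\tilde v_{j,b}$. Orthonormality gives $\sum_b\|TH^{i,j}_{ab}\|_F^2=1$. For consecutive cuts $i<j$ outside $D$, put
\[
E^{i,j}=H^{i,j}J_j-J_iF^{i,j}.
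\]
Lemma~\ref{lem:basic}(ii) gives $\|\overline H^{i,j}\|_*\leqslant\sqrt r/\alpha$, and Lemma~\ref{lem:gauge} gives $\|\overline F^{i,j}\|_*\leqslant r^{3/2}$. Hence
\begin{equation}\label{eq:crude}
\|\overline E^{i,j}\|_*\leqslant\frac{8r^2}{\alpha\zeta}.
\end{equation}
The strong columns are far smaller. By the definitions,
\[
\sum_bE^{i,j}_{ab}\otimes v_{j,b}=\sum_bH^{i,j}_{ab}\otimes(w_{j,b}-\tilde v_{j,b})+(\tilde v_{i,a}-w_{i,a}).
\]
Apply $T$, and use \eqref{eq:w} and the orthogonality of the $Tv_{j,b}$. This gives $\sum_b\|TE^{i,j}_{ab}\|_F^2\,s_{j,b}^2\leqslant(2\sqrt r\rho)^2$. Strong indices have $s_{j,b}\geqslant\zeta$, so Cauchy--Schwarz and Lemma~\ref{lem:basic}(ii) yield
\begin{equation}\label{eq:fine}
\|\overline E^{i,j}\Pi_j\|_*\leqslant\frac{2r\rho}{\alpha\zeta}=\frac{16r^{3/2}\sqrt d\,\zeta}{\alpha}.
\end{equation}
Now let $k\geqslant j$ be a cut outside $D$, and insert $I=\Pi_j+(I-\Pi_j)$. We bound the first part by \eqref{eq:fine} and Lemma~\ref{lem:gauge}, and the second by \eqref{eq:crude} and Lemma~\ref{lem:leak}:
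\begin{equation}\label{eq:defect}
\|\overline E^{i,j}\overline F^{j,k}\Pi_k\|_*\leqslant\frac{16r^3\sqrt d\,\zeta}{\alpha}+\frac{8r^2}{\alpha\zeta}\cdot\frac{2dr^4\zeta^2}{\alpha}\leqslant\frac{32\,dr^6\zeta}{\alpha^2}.
\end{equation}

\medskip\noindent{\bf Step 4.} We sum the defects. For cuts $k$ outside $D$, let $P_k=\|\tilde c\|_F\,\overline H^{0,k}$. Then $P_0J_0=1$ and $P_d=\tilde p_{-D}$. For consecutive cuts $i<j$ outside $D$, we have $P_jJ_j=P_iJ_i\overline F^{i,j}+P_i\overline E^{i,j}$. Iterating gives
\[
P_kJ_k-\overline F^{0,k}=\sum_{i<j\leqslant k}P_i\,\overline E^{i,j}\,\overline F^{j,k},
\]
where the sum runs over consecutive pairs and has at most $d$ terms.

We show by induction that $\|P_k\|_*\leqslant8r^{5/2}$. For $k=0$ this follows from $\|\tilde c\|_F\leqslant3$. If it holds at all earlier cuts, then \eqref{eq:defect} gives
\begin{equation}\label{eq:final}
\|(P_kJ_k-\overline F^{0,k})\Pi_k\|_*\leqslant d\cdot8r^{5/2}\cdot\frac{32\,dr^6\zeta}{\alpha^2}\leqslant\delta .
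\end{equation}
Thus $\|P_kJ_k\Pi_k\|_*\leqslant r^{3/2}+\delta\leqslant2r^{3/2}$, and \eqref{eq:inverse} closes the induction. At $k=d$ we have $J_d=\Pi_d=1$, so \eqref{eq:final} reads $\|\tilde p_{-D}-p^*_{-D}\|_1\leqslant\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}
\begin{proof}
The difference $\tilde p-p^*$ has TT rank at most $2r$ and norm at most $2$. By Theorem~\ref{thm:main}, it suffices to prove
\begin{equation}\label{eq:fit}
\|T(\tilde p-p^*)\|_F\leqslant6\sqrt d\,\xi .
\end{equation}
In case (a) this is the triangle inequality. We turn to case (b).

\medskip\noindent{\bf Step 1.} We bound the loss from pruning. A column of $L_j$ is obtained from the joint state of the first $j$ variables and the memory. One applies a coordinate functional, of norm at most one, to the memory, and then applies $T$. So the column has norm at most $2$, and all entries of $\Gamma_j$ lie in $[-4,4]$.

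A row of $R_j$ is obtained by feeding a basis element, of $\|\cdot\|_1$ norm at most $\sqrt r$, to the remaining cores and applying $T$. So it has norm at most $2\sqrt r$. Write $c'^{(j)}=U_jR'_j$. The rows of $R'_j$ have norm at most $\|c'\|_F\leqslant\|\hat c\|_F\leqslant2$. Let $W_j$ be the matrix that stacks $R_j$ on $-R_j'$. Then
\[
\|Tq-c'\|_F^2=\operatorname{tr}(\Gamma_jW_jW_j^T).
\]
Replacing the first $j$ cores by another sequence in the same cell changes this value by at most $h(2r\cdot2\sqrt r)^2=16r^3h$.

Take any model $q$ with cores in $\mathcal G_h$. For $j=1,\dots,d-1$ in turn, replace its current first $j$ cores by the sequence that the algorithm kept in their cell. The result is one of the final candidates. Hence
\[
\|T\tilde p-c'\|_F^2\leqslant\|Tq-c'\|_F^2+16dr^3h=\|Tq-c'\|_F^2+\xi^2 .
\]

\medskip\noindent{\bf Step 2.} The guarantee for TT-SVD gives $\|c'-c^*\|_F\leqslant(\sqrt{d-1}+1)\xi\leqslant2\sqrt d\,\xi$. Choose $q$ by rounding the cores of $p^*$, so that $\|Tq-c^*\|_F\leqslant2dh\leqslant\xi$. By Step 1, $\|T\tilde p-c'\|_F\leqslant2\sqrt d\,\xi+2\xi$, and \eqref{eq:fit} follows.

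The pruned list has at most $(8/h+2)^{4r^2}$ members, and each has $|\mathcal G_h|$ extensions. This gives the running time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Split $[d]$ into $m$ consecutive blocks of length $M=d/m$. For a function $g$ on the cube, write $\hat g(S)$ for its coefficient on $x^S=\prod_{j\in S}x_j$. We use the fact that $\sum_{a=0}^t(-1)^{t-a}\binom ta(a-z)^k$ is $0$ for $k<t$ and $t!$ for $k=t$, for every $z$.

\medskip\noindent{\bf Part (a).} Put $b=\sqrt{32m}$. Draw $a_1,\dots,a_m$ independently from $\mathrm{Binomial}(t,1/2)$. Condition their sum to be even for $p_+$ and odd for $p_-$. Fill block $i$ with independent signs of mean $ba_i/\sqrt M$. The current index and the running parity form a hidden state with $2t+2$ values. We have
\[
p_+-p_-=2\nu^{\otimes m},\qquad\nu(y)=2^{-t}\sum_{a=0}^t(-1)^a\binom ta\prod_{j=1}^M\frac{1+bay_j/\sqrt M}{2}.
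\]
An entry of order $k$ of $T\nu$ vanishes for $k<t$, and it is always at most $(\alpha bt/\sqrt M)^k$ in absolute value. So the marginals on fewer than $mt$ variables agree. Also $\|T\nu\|_F^2\leqslant\sum_{k\geqslant t}(\alpha bt)^{2k}/k!=O(d^{-t})$, which gives the first bound.

If $|D|\leqslant M/2$, every block retains at least $M/2$ variables, and their average has conditional variance at most $2/M$. By Chebyshev's inequality, rounding this average recovers $a_i$ except with probability $8/b^2=1/(4m)$. The parity is therefore recovered with probability at least $3/4$ under either law. This gives the second bound.

\medskip\noindent{\bf Part (b).} Let $\vartheta_a=(a-t/2)/t$ and $\mathrm i=\sqrt{-1}$. On one block, define
\[
g(y)=\frac{\mathrm i^{-t}}{2^{t+1}}\sum_{a=0}^t(-1)^{t-a}\binom ta\prod_{j=1}^M\Big(1+\frac{\mathrm i\,\vartheta_ay_j}{\sqrt M}\Big).
\]
Each product has modulus at most $e^{1/8}$, so $|g|\leqslant1$. The symmetry $a\mapsto t-a$ shows that $\hat g(S)=0$ unless $|S|\equiv t\pmod 2$, so $g$ is real. Further, $\hat g(S)=0$ for $|S|<t$, and $|\hat g(S)|\leqslant M^{-|S|/2}$ for all $S$. For $|S|=t$ we have $\hat g(S)=\kappa M^{-t/2}$, where $\kappa=2^{-t-1}t!/t^t$.

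Let $G$ be the product of the copies of $g$ on the $m$ blocks. For uniformly random $s\in\{\pm1\}^d$, put
\[
p_s(x)=2^{-d}\big(1+G(s_1x_1,\dots,s_dx_d)\big).
\]
This is a density. Its unfoldings have rank at most $t+2$ over $\mathbb C$, and hence over $\R$. For a query $h$, the expectations under $p_s$ and under the uniform law differ by $\sum_S\hat h(S)\hat G(S)s^S$. The second moment of this sum is at most $\max_S\hat G(S)^2\leqslant M^{-mt}$.

Suppose $Q^3\leqslant M^{mt}/10$. By Lemma~\ref{lem:sq}, one output is correct for more than half of all $s$. Two independent sign vectors agree in between $M/3$ and $2M/3$ positions of every block with probability $1-o(1)$. So the output is correct for some such pair $s,s'$. Taking the union of their exceptional sets gives a set $D$ with
\[
|D|\leqslant M/10,\qquad\|(p_s-p_{s'})_{-D}\|_1\leqslant2\delta_0 .
\]

Let $\Delta$ be the density of $(p_s-p_{s'})_{-D}$ relative to the uniform law. Every block retains at least $M/5$ agreements and $M/5$ disagreements. So there are $\Omega(M^{mt})$ sets $S$ that avoid $D$, have $t$ elements in each block, and contain exactly one disagreement. Each has $|\hat\Delta(S)|=2\kappa^mM^{-mt/2}$. Since $|\Delta|\leqslant2$, Parseval's identity gives $\E|\Delta|\geqslant\frac12\E\Delta^2\geqslant c$ for a constant $c=c(m,t)>0$. This is a contradiction when $\delta_0=c/3$.

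\medskip\noindent{\bf Part (c).} Fix $k\geqslant1$ and take $m=3\cdot5^k$. In each block $i$ choose a uniformly random $k$-subset $S_i$, independently, and put
\[
p^*(x)=2^{-d}\prod_{i=1}^m\big(1+\tfrac12x^{S_i}\big).
\]
This is a two-state HMM whose state is the running parity on the current set $S_i$. The expectation of a query $h$ differs from its uniform value by $\sum_{\emptyset\ne A\subseteq[m]}2^{-|A|}\hat h(\bigcup_{i\in A}S_i)$. By Parseval, each term has second moment at most $\binom Mk^{-1}$. So the sum has second moment at most $4^m\binom Mk^{-1}$. If $Q=o(d^{k/3})$, then Lemma~\ref{lem:sq} gives one pair $(\tilde p,D)$ that is correct with probability above $1/2$.

Say that $S_i$ survives if it avoids $D$. Under $p^*$, the mean of $x^S$ for a nonempty subset $S$ of block $i$ is $1/2$ if $S=S_i$ and $0$ otherwise. Two instances for which the pair is correct are within $2/5$ outside $D$. They must therefore have the same list of surviving sets.

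A given nonempty list has probability at most $\binom Mk^{-1}$. Since $|D|\leqslant d/2$, at least $m/3$ blocks retain $M/4$ variables or more. In each of these, $S_i$ survives with probability at least $5^{-k}$ when $M$ is large. So the empty list has probability at most $1/e$. Both bounds are below $1/2$, a contradiction. As $k$ was arbitrary, no polynomial complexity suffices.
\end{proof}

\section{Useful results for the proof of main theorems}

\subsection{Products of cores}
We use the notation of Appendix~\ref{app:def}, with arbitrary $\alpha\in(0,1]$.

\begin{lemma}\label{lem:gauge}
For all cuts $i\leqslant j$ and all indices $a,b$,
\[
\|F^{i,j}\|_*\leqslant r^{3/2},\qquad\|T_\alpha F^{i,j}_{ab}\|_F\leqslant\frac{s_{i,a}}{s_{j,b}} .
\]
The first bound also holds for $\overline F^{i,j}$, for any $D$.
\end{lemma}
\begin{proof}
By \eqref{eq:john}, the $b$-th coordinate functional on $(V_j,\|\cdot\|_1)$ has norm at most one. Extend it by Hahn--Banach to a functional $\psi_b$ on $\X_{(j,d]}$ with the same norm. Then $F^{i,j}_{ab}=(\id\otimes\psi_b)v_{i,a}$, and Lemma~\ref{lem:basic}(i) gives $\|F^{i,j}_{ab}\|_1\leqslant\|v_{i,a}\|_1\leqslant\sqrt r$. Summing over $b$ proves the first bound, and marginalization preserves it.

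Next, apply $T_\alpha$ to \eqref{eq:F}. The tensors $T_\alpha v_{j,b}$ are orthogonal, so
\[
s_{i,a}^2=\sum_b\|T_\alpha F^{i,j}_{ab}\|_F^2\,s_{j,b}^2 .
\]
This proves the second bound.
\end{proof}

\begin{lemma}\label{lem:leak}
Suppose $D$ clears $(\tau_-,\tau_+)$. For all cuts $i\leqslant k$ outside $D$,
\[
\|(I-\Pi_i)\overline F^{i,k}\Pi_k\|_*\leqslant\frac{2dr^4}{\alpha}\cdot\frac{\tau_-}{\tau_+}.
\]
\end{lemma}
\begin{proof}
The left side is zero if $i=k$. Put $B=r^{3/2}$ and $\omega=r\tau_-/(\alpha\tau_+)$, so that the claimed bound is $2dB^2\omega$. If $dB\omega>1$, the claim follows from Lemma~\ref{lem:gauge}. Assume $dB\omega\leqslant1$.

Let $i=j_0<j_1<\dots<j_L=k$ be all the cuts outside $D$ between $i$ and $k$. Define
\[
A_\ell=\overline F^{j_{\ell-1},j_\ell},\qquad C_\ell=(I-\Pi_{j_{\ell-1}})A_\ell\Pi_{j_\ell}.
\]
The entries of $A_\ell$ depend on a single variable. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:gauge}, an entry in a weak row and a strong column has norm at most $\tau_-/(\alpha\tau_+)$. Hence $\|C_\ell\|_*\leqslant\omega$.

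The matrix $A_\ell-C_\ell$ has no nonzero entry in a weak row and a strong column. This block triangular form is preserved by products, so
\[
(I-\Pi_i)(A_1-C_1)\cdots(A_L-C_L)\Pi_k=0 .
\]
Expand the product. The term with no factor $C_\ell$ is $(I-\Pi_i)\overline F^{i,k}\Pi_k$. In a term with $z\geqslant1$ factors $C_\ell$, the other factors form $z+1$ runs of consecutive $A_\ell$, some possibly empty. Each run equals some $\overline F^{j,j'}$, so by Lemma~\ref{lem:gauge} it has norm at most $B$, whatever its length. Therefore
\[
\|(I-\Pi_i)\overline F^{i,k}\Pi_k\|_*\leqslant\sum_{z\geqslant1}\binom Lz\omega^zB^{z+1}\leqslant B(e^{dB\omega}-1)\leqslant2dB^2\omega.\qedhere
\]
\end{proof}

\subsection{Statistical queries}
The following is the standard second-moment argument for SQ lower bounds.

\begin{lemma}\label{lem:sq}
Let $p$ be a random density on the cube, and let $\mu$ be the uniform law. Suppose that for every $h$ with $|h|\leqslant1$, the random variable $\E_ph-\E_\mu h$ has second moment at most $v$. If an SQ algorithm of complexity $Q$ succeeds on every value of $p$, and $Q^3v\leqslant1/10$, then some fixed output is correct for $p$ with probability above $1/2$.
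\end{lemma}
\begin{proof}
Let the oracle answer $\E_\mu h$ whenever this answer is valid. Compare the real run with a reference run that uses the same random bits and always receives $\E_\mu h$. The queries and the output of the reference run are independent of $p$. By Markov's inequality, each of its answers is invalid with probability at most $Q^2v$. So the two runs differ with probability at most $1/10$. The reference output is then correct with probability at least $2/3-1/10>1/2$. Fixing the random bits gives the claim.
\end{proof}

\end{document}
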